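\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cd}{{\mathcal D}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\cg}{{\mathcal G}}
\newcommand{\ch}{{\mathcal H}}
\newcommand{\cp}{{\mathcal P}}
\newcommand{\ct}{{\mathcal T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\title{A tight tradeoff between data and time in approximately learning
halfspaces over sparse vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

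\begin{document}
\maketitle

\begin{abstract}
Daniely, Linial and Shalev-Shwartz showed that if random $3$CNF formulas are
hard to refute below $n^{3/2}$ clauses, then efficient agnostic learning of
halfspaces over $3$-sparse vectors in $\{-1,1,0\}^n$ needs $n^{3/2-o(1)}$
examples. Their algorithm uses about $n^2$ examples, and they conjectured that
the exponent $3/2$ is the right one.

We close this gap for learning with a constant approximation ratio. For an
absolute constant $\alpha_0<2$, we give an efficient algorithm that reaches
error $\alpha_0\cdot\mathrm{opt}+\epsilon$ from $\tilde O(n^{3/2}/\epsilon)$
examples, with no restriction on the distribution, the noise or the weights.
The exponent is optimal under the same assumption on $3$CNF formulas. Assuming
that noisy $3$XOR is hard, we also extend the lower bound to every ratio below
$4$. For $k$-sparse vectors the algorithm uses $\tilde O(n^{k/2}/\epsilon)$
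examples. The conjecture for ratio $1$ remains open.
\end{abstract}

\section{Introduction}

A sample may determine a good classifier and still be too small for a fast
algorithm to find one. Daniely, Linial and Shalev-Shwartz \cite{DLS13}
exhibited this phenomenon in a basic classification problem. The instances are
the vectors of $\{-1,1,0\}^n$ with at most $k$ nonzero coordinates, a set we
denote by $C_{n,k}$, and the learner competes with the class
\[
\ch_{n,k}=\{x\mapsto \sign(\inner{w,x}+b)\mid w\in\R^n,\ b\in\R\}
\subset\{\pm1\}^{C_{n,k}} .
\]
The labels are arbitrary, and the learner may return any classifier.

With unlimited time, $O(n/\epsilon^2)$ examples suffice. The main theorem of
\cite{DLS13} says that an efficient learner for $\ch_{n,3}$ cannot make do with
$O(n^{1+\mu}/\epsilon^2)$ examples, provided that random $3$CNF formulas with
$O(n^{1+\mu})$ clauses are hard to refute. This is believed for every
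$\mu<1/2$. The same paper gives an efficient learner that uses
$\tilde O(n^2/\epsilon^2)$ examples, and conjectures that
$\tilde O(n^{3/2}/\epsilon^2)$ are enough. It thus leaves the following
question.

\begin{quotation}
{\em Question 1:} At what sample size does learning halfspaces over sparse
vectors become tractable?
\end{quotation}

We study Question 1 for learners with {\em approximation ratio $\alpha$}, whose
error is at most $\alpha\cdot\mathrm{opt}+\epsilon$, where $\mathrm{opt}$ is the
error of the best halfspace. Our results are the following.
\begin{enumerate}
\item There is an absolute constant $\alpha_0<2$ such that, for every fixed
$k\ge3$, the class $\ch_{n,k}$ is efficiently learnable with ratio $\alpha_0$
from $\tilde O(n^{k/2}/\epsilon)$ examples (Theorem~\ref{thm:main}). This is our
main result, and it is unconditional.
\item If noisy $3$XOR with $O(n^{1+\mu})$ equations is hard, then no efficient
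learner for $\ch_{n,3}$ has a ratio below $4$ with $O(n^{1+\mu})$ examples
(Theorem~\ref{thm:lower}). The theorem of \cite{DLS13} is stated for ratio $1$,
and its proof reaches the ratios below $2$.
\item Hence the answer to Question 1 for $\ch_{n,3}$ is $n^{3/2\pm o(1)}$. This
holds for $\alpha_0\le\alpha<2$ under the assumption of \cite{DLS13}, and for
$\alpha_0\le\alpha<4$ under the noisy $3$XOR assumption
(Corollary~\ref{cor:tight}).
\end{enumerate}
The table compares the exponents of $n$ for $k=3$ and a small constant
$\epsilon$. Lower bounds larger than $1$ are conditional.
\begin{center}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{from \cite{DLS13}} & \multicolumn{2}{c}{this paper}\\
ratio & lower & upper & lower & upper\\ \hline
$\alpha_0\le\alpha<2$ & $3/2$ & $2$ & $3/2$ & $\mathbf{3/2}$\\
$2\le\alpha<4$ & $1$ & $2$ & $\mathbf{3/2}$ & $\mathbf{3/2}$
\end{tabular}
\end{center}

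We do not prove the conjecture of \cite{DLS13} as stated, which is the case
$\alpha=1$. Also, our $\alpha_0$ is only about $2-3\cdot10^{-15}$. The strict
inequality $\alpha_0<2$ matters because it places the algorithm in the range
covered by the reduction of \cite{DLS13}, so that the two bounds meet with no
new assumption.

\subsection{Earlier work, the obstacle, and our techniques}

The upper bound of \cite{DLS13} builds on the matrix prediction algorithm of
Hazan, Kale and Shalev-Shwartz \cite{HKS12}. If the nonzero coordinates are
split into two groups, a halfspace becomes a matrix that compares a number
attached to the row with a number attached to the column. This method needs
about $n^{\lceil k/2\rceil}$ examples, so our upper bound is new for odd $k$. We
know of no published bound with an exponent below $2$ for $\ch_{n,3}$, at any
constant ratio. Hardness for large ratios is known when the sparsity is large or
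unrestricted \cite{Daniely16,Tiegel23,BBTV24}, but these results do not apply to
$k=3$.

In refutation, the loss for odd $k$ has been removed. Random $k$XOR instances
with $\tilde O(n^{k/2})$ constraints can be strongly refuted
\cite{AOW15,BM16}, and so can semirandom ones \cite{AGK21}. Refutation in turn
yields learning \cite{Vadhan17,KL18}, and Barak and Moitra \cite{BM16} used it to
complete tensors. These methods apply to short combinations of bounded rank one
tensors. A halfspace over $3$-sparse vectors is a tensor of the form
$\sign(a_i+b_j+c_l)$, whose weights may span $\Omega(n)$ orders of magnitude.
Its Fourier expansion pays for each of them. With two summands one can replace
the weights by their positions in sorted order, but with three summands this
changes the function.

We use comparisons instead of an expansion. If two examples share the coordinate
$l$, then $c_l$ cancels when their values are compared, and
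\[
a_i+b_j+c_l>a_{i'}+b_{j'}+c_l\quad\Longleftrightarrow\quad
a_i-b_{j'}>a_{i'}-b_j .
\]
This regrouping is Fredman's trick \cite{Fredman76}. It shows that the {\em rank}
of an example among those containing $l$ is an average of entries of one
$n^2\times n^2$ comparison matrix, whatever the weights are. We show that
$\tilde O(n^{3/2})$ examples suffice to learn such averages. If a halfspace has
error below $1/4$ and the labels are balanced, then the labels correlate with
its ranks, as in the Mann--Whitney test \cite{MW47}. Boosting turns this into
any ratio above $2$. To get below $2$ we prove a stability statement: at error
close to $1/4$, if all our comparison tests fail, then the halfspace is close to
a majority of three bits, and that is a tensor of rank four.

Several tools are borrowed. The Cauchy--Schwarz relaxation of rank one tensors
follows \cite{BM16}, the separate treatment of frequent pairs follows
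\cite{AGK21}, and the degree normalization in the spectral bound follows Hsieh,
Kothari and Mohanty \cite{HKM23}. Our booster is a variant of the martingale
booster of Long and Servedio \cite{LS05}, with the balancing and freezing of
nodes used there and by Kalai and Servedio \cite{KS05}. The lower bound keeps
the template of \cite{DLS13} and replaces bits by residues modulo a power of
two. The change of modulus is a known kind of hybrid argument; see
\cite{LWYY24} for dense equations.

\section{Background and notation}

Throughout, $k\ge3$ is a constant. We set $\sign(0)=0$. As $C_{n,k}$ is finite,
we may assume that the affine function defining a halfspace never vanishes on
it. The expectation over a uniform member of a multiset $S$ is denoted by
$\E_S$. For matrices, $\|\cdot\|$ is the spectral norm and
$\inner{\cdot,\cdot}$ is the entrywise inner product.

\subsection{Learning algorithms}

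For a distribution $\cd$ on labeled examples let
$\Err_\cd(h)=\Pr_{(x,y)\sim\cd}(h(x)\ne y)$ and
$\Err_\cd(\ch)=\min_{h\in\ch}\Err_\cd(h)$. A randomized algorithm {\em learns
$\ch$ with ratio $\alpha$ using $m(n,\epsilon)$ examples} if, for every $\cd$
and every $\epsilon\in(0,1)$, given that many independent examples it returns,
with probability at least $9/10$, a classifier $g$ with
\[
\Err_\cd(g)\le\alpha\cdot\Err_\cd(\ch)+\epsilon .
\]
It is {\em efficient} if training and evaluating $g$ take time polynomial in $n$
and $1/\epsilon$.

\subsection{Random $3$SAT formulas and noisy XOR equations}

The first assumption is the one used in \cite{DLS13}. Its case $\mu=0$ is due to
Feige \cite{Feige02}.

\begin{conjecture}[$\mu$-R3SAT, $0\le\mu<1/2$]
For every $\xi>0$ and every large enough constant $\Delta$, no polynomial time
algorithm on $3$CNF formulas with $n$ variables and $\Delta n^{1+\mu}$ clauses
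has both of the following properties. It accepts with probability at least $3/4$
every formula in which a $1-\xi$ fraction of the clauses can be satisfied, and it
rejects a uniformly random formula with probability $1-o(1)$.
\end{conjecture}

\begin{theorem}[\cite{Feige02}; Theorem 3.2 of \cite{DLS13}]\label{thm:feige}
The $\mu$-R3SAT assumption implies the same statement for formulas whose clauses
are majorities of three literals, with $3/4-\xi$ in place of $1-\xi$.
\end{theorem}

The second assumption is also known as sparse LPN. It goes back to Alekhnovich
\cite{Alekhnovich03}; see \cite{Bangachev26} for the known algorithms. An
{\em equation} is a uniformly random $k$-subset $J\subset[n]$ together with a
bit $b$. In a {\em random} system the bits are uniform and independent. In a
{\em planted} system with noise $\eta$, a uniform $\psi\in\{0,1\}^n$ is drawn
once, and each $b$ is $\sum_{i\in J}\psi_i\bmod 2$, flipped independently with
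probability $\eta$.

\begin{conjecture}[$\mu$-noisy $k$XOR, $0\le\mu<k/2-1$]
For all constants $\eta\in(0,1/2)$ and $\Delta>0$, every polynomial time
algorithm has advantage $o(1)$ in distinguishing planted from random systems of
$\Delta n^{1+\mu}$ equations.
\end{conjecture}

\section{Lower bounds for approximately learning $\ch_{n,k}$}

Let $V_k$ be a sum of $k-1$ independent uniform variables on $[0,1]$, and put
\[
p_k=\Pr\left(\left|V_k-\tfrac{k-1}{2}\right|>\tfrac12\right).
\]
For $k=3,\dots,7$ the values are
$\frac14,\frac13,\frac{77}{192},\frac9{20},\frac{5633}{11520}$, all below
$\frac12$.

\begin{theorem}\label{thm:lower}
Let $1\le\alpha<1/p_k$; for $k=3$ this means $\alpha<4$. Under the $\mu$-noisy
$k$XOR assumption, no efficient algorithm learns $\ch_{n,k}$ with ratio $\alpha$
using $f(\epsilon)\,n^{1+\mu}$ examples, for any function $f$.
\end{theorem}

{\em Proof idea:} Take three random numbers in $\{0,\dots,q-1\}$, conditioned on
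their sum being congruent to $3q/2$ modulo $q$. The sum is then at least $3q/2$
with probability about $7/8$. If the residue is lowered by one, this probability
drops to about $1/8$. So a halfspace that knows the solution of a system of
equations modulo $q$ can tell the two residues apart with error about $1/8$. A
learner to whom the system looks random has error $1/2$.

\begin{proof}
Let $q=2^\ell$. The constants $\ell\ge1$ and $\eta$ are chosen below. For
$0\le j\le\ell$, define a distribution $\cp_j$ on systems of $O(n^{1+\mu})$ pairs
$(J,b)$ with $b\in\Z_q$, as follows. Draw $\psi\in\Z_q^n$ uniformly, once. In each
pair, $J$ is a uniform $k$-set. The $j$ lowest binary digits of $b$ are those of
$\sum_{i\in J}\psi_i$, each flipped independently with probability $\eta$, and
the other digits are uniform.

We first show that $\cp_j$ and $\cp_{j-1}$ are indistinguishable. Given a system
over $\Z_2$, draw a uniform $\psi'\in\{0,\dots,2^{j-1}-1\}^n$. For each equation
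compute $s=\sum_{i\in J}\psi'_i$. Let the $j-1$ lowest digits of $b$ be noisy
copies of those of $s$, let the $j$'th digit be the XOR of the $j$'th digit of
$s$ with the given bit, and let the others be uniform. A random system becomes a
sample of $\cp_{j-1}$. A system planted with $\psi''$ becomes a sample of
$\cp_j$, with $\psi\equiv\psi'+2^{j-1}\psi''\pmod{2^j}$. Since $\ell$ is constant,
it follows that $\cp_\ell$ and $\cp_0$ are indistinguishable.

Next we turn a pair $(J,b)$, with $J=\{i_1,\dots,i_k\}$, into an example in
dimension $qn$, whose coordinates are indexed by $[n]\times\Z_q$. Draw a uniform
label $y\in\{\pm1\}$. Draw $s_1,\dots,s_k\in\Z_q$ uniformly subject to
\[
b+s_1+\dots+s_k\equiv kq/2-\one[y=-1]\pmod q .
\]
The instance $x$ is the indicator vector of $\{(i_1,s_1),\dots,(i_k,s_k)\}$.
Under $\cp_0$ the examples are independent, and $y$ is independent of $x$.

Under $\cp_\ell$, given $\psi$, the examples are independent draws from some
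distribution $\cd_\psi$. Let $w_{(i,s)}\in\{0,\dots,q-1\}$ be the residue of
$\psi_i+s$, and let $h(x)=\sign(\inner{w,x}-kq/2+1/2)$. Condition on no digit of
$b$ being flipped, an event of probability at least $1-\ell\eta$. Then
$u=\sum_{r<k}w_{(i_r,s_r)}$ is a sum of $k-1$ independent uniform elements of
$\{0,\dots,q-1\}$, and is independent of $y$. Moreover, $\inner{w,x}$ is the only
integer in $[u,u+q-1]$ that is congruent to $kq/2-\one[y=-1]$. So for $y=1$ the
halfspace errs exactly when $u\le kq/2-q$, and for $y=-1$ exactly when
$u\ge kq/2$. As $q\to\infty$, the variable $u/q$ converges in distribution to
$V_k$, and the conditional error tends to $p_k/2$. Since $\alpha p_k<1$, we can
fix $\ell$, and then $\eta$ and $\epsilon$, so that for all $\psi$
\[
\alpha\cdot\Err_{\cd_\psi}(\ch_{qn,k})+\epsilon\le\tfrac12-2\epsilon .
\]

Suppose the learner exists. Train it on $f(\epsilon)(qn)^{1+\mu}$ examples, and
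accept if its error on $n$ further examples is at most $1/2-\epsilon$. By
Hoeffding's inequality, we accept with probability at least $9/10-o(1)$ under
$\cp_\ell$ and with probability $o(1)$ under $\cp_0$. This is a contradiction.
\end{proof}

For later use we record what the reduction of \cite{DLS13} gives. Only the
constants differ from the original.

\begin{proposition}[after \cite{DLS13}]\label{prop:dls}
Let $1\le\alpha<2$. Under the $\mu$-R3SAT assumption, no efficient algorithm
learns $\ch_{n,3}$ with ratio $\alpha$ using $f(\epsilon)\,n^{1+\mu}$ examples,
for any function $f$.
\end{proposition}

\begin{proof}
Fix $\xi>0$ with $\alpha(1/4+\xi)+\xi\le1/2-\xi$, and take a large
$\Delta\ge f(\xi)/\xi$. Given $\Delta n^{1+\mu}$ majority clauses, replace each
by the example $(yx,y)$, where $x$ is the signed indicator vector of its literals
and $y$ is a uniform sign. Run the learner with $\epsilon=\xi$ on the uniform
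distribution $\cd$ over these examples, and accept if the resulting error is at
most $1/2-\xi$. An assignment satisfying a $3/4-\xi$ fraction of the clauses is
the weight vector of a halfspace with error at most $1/4+\xi$, so such a formula
is accepted with probability at least $9/10$. For a random formula, the labels
are independent uniform signs given the instances, and the learner sees at most a
$\xi$ fraction of them. With probability $1-o(1)$ its error is then at least
$(1-\xi)/2-o(1)$, and we reject. This contradicts Theorem~\ref{thm:feige}.
\end{proof}

\section{Upper bounds for approximately learning $\ch_{n,k}$}

\begin{theorem}[main]\label{thm:main}
There is an absolute constant $\alpha_0<2$ such that, for every fixed $k\ge3$, an
efficient algorithm learns $\ch_{n,k}$ with ratio $\alpha_0$ using
\[
O\left(\frac{n^{k/2}\log^4(n)\log^4(2/\epsilon)}{\epsilon}\right)
\]
examples.
\end{theorem}

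Together with Theorem~\ref{thm:lower} and Proposition~\ref{prop:dls}, this gives
the following.

\begin{corollary}\label{cor:tight}
Let $\nu_k(\alpha)$ be the infimum of the $\nu$ for which $\ch_{n,k}$ is
efficiently learnable with ratio $\alpha$ using $n^\nu\,\mathrm{poly}(1/\epsilon)$
examples.
\begin{itemize}
\item If $\mu$-R3SAT holds for all $\mu<1/2$, then $\nu_3(\alpha)=3/2$ for
$\alpha_0\le\alpha<2$.
\item If $3\le k\le7$ and $\mu$-noisy $k$XOR holds for all $\mu<k/2-1$, then
$\nu_k(\alpha)=k/2$ for $\alpha_0\le\alpha<1/p_k$.
\end{itemize}
\end{corollary}

We prove Theorem~\ref{thm:main} in a tripartite form. Let $X_1,X_2,X_3$ be
disjoint sets of {\em vertices}, of sizes $n_1,n_2,n_3$, and assume that
\[
Q:=\sqrt{n_1n_2n_3}\ \ge\ \max\{n_1,n_2,n_3,3\}.
\]
Instances are triples $x=(x_1,x_2,x_3)\in X_1\times X_2\times X_3$. The class
$\ct$ consists of the functions $h=\sign(z)$, where
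$z(x)=w(x_1)+w(x_2)+w(x_3)$ for real vertex weights $w$, and $z$ is nowhere zero.
Fix the constants
\[
\beta=10^{-3},\qquad c=\beta^4/2,\qquad \gamma=c/1000,\qquad
\alpha_0=\frac{2(1+\gamma)}{1+4\gamma}.
\]
The proof has two parts, a weak learner and a booster.

\begin{proposition}\label{prop:weak}
There is an algorithm that uses $O(Q\log^4(Q)\log(2/\delta))$ examples, runs in
time polynomial in this number, and returns an efficiently computable
$\{\pm1\}$-valued function $g$. If $\Err_\cd(\ct)\le\frac14+\gamma$, then
$\E_\cd[y\,g(x)]\ge6\gamma$ with probability at least $1-\delta$.
\end{proposition}

\begin{lemma}\label{lem:boost}
Given the algorithm of Proposition~\ref{prop:weak}, one can learn $\ct$ with
ratio $\alpha_0$ using $O(Q\log^4(Q)\log^4(2/\epsilon)/\epsilon)$ examples, in
time polynomial in $Q$ and $1/\epsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Sigma=\{0,\pm e_1,\dots,\pm e_n\}$, where the $e_i$ are the standard basis
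vectors. Write each vector of $C_{n,k}$ in a fixed way as a sum of $k$ elements
of $\Sigma$. Split these into three blocks, of lengths $\lfloor k/2\rfloor$,
$\lfloor k/2\rfloor$ and $k\bmod2$, and let $X_r$ be a copy of the set of possible
values of block $r$. Then $Q=(2n+1)^{k/2}\ge n_r$. Every halfspace is the
restriction of a member of $\ct$, with the bias added to the weights on $X_1$.
Apply Lemma~\ref{lem:boost}.
\end{proof}

{\em Proof idea for Proposition~\ref{prop:weak}:} Sort the examples containing a
given vertex by $z$, and rescale their ranks to an interval of length $2$. Shift
the interval so that the resulting variable $F$ has the sign of $z$. Then $h-F$
is uniform on $[-1,1]$, wherever the threshold lies. Thus $\E|h-F|=1/2$, and
labels with $\E[yh]>1/2$ must correlate with $F$.

If $\E[yh]$ is about $1/2$ and the labels do not correlate with $F$, then nearly
always $y=\sign(h-F)$. This has to hold at all three vertices of a triple at
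once. A second comparison test, in which two examples share one vertex and use a
quantile of $z$ at another, then forces $h$ to be close to a majority of three
bits.

We place all these tests in a family $\cf$ that can be searched by semidefinite
programming and has small Rademacher complexity. The family is built from the
unlabeled instances, including the one to be classified. In the rest of this
section we define $\cf$ and prove that it contains a correlated function. The
generalization bound and the booster are in Appendix~\ref{sec:appendix}.

\subsection{The test functions}\label{sec:tests}

Let $U$ be a multiset of triples. Everything in this subsection is a
deterministic function of $U$.

{\bf Heavy and light triples.} Start with $\Lambda=U$ and an empty list $P$.
Write $\Lambda_v$ for the members of $\Lambda$ that contain the vertex $v$.
Suppose there are $r\ne s$, $v\in X_r$ and $v'\in X_s$ such that more than
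$(n_r/Q)|\Lambda_v|$ members of $\Lambda_v$ contain $v'$. Take the first such
pair $(v,v')$ in a fixed order, add it to $P$, and delete from $\Lambda$ all
triples containing both vertices. Repeat as long as possible. We call the deleted
triples {\em heavy}, and those in the final $\Lambda$ {\em light}. At the end,
\begin{equation}\label{eq:spread}
|\{x\in\Lambda_v: x_s=v'\}|\le \frac{n_r}{Q}\,|\Lambda_v|
\qquad(v\in X_r,\ v'\in X_s,\ r\ne s).
\end{equation}
Each use of $v\in X_r$ as a first vertex multiplies $|\Lambda_v|$ by less than
$1-n_r/Q$, so there are at most $1+(Q/n_r)\ln|U|$ such uses. Hence
\begin{equation}\label{eq:P}
|P|\le3Q(1+\ln|U|).
\end{equation}

{\bf Comparison matrices.} Let $I$ be the disjoint union of $X_1\times X_2$,
$X_1\times X_3$, $X_2\times X_3$, the vertex set, and $P$. Then $|I|=O(Q^2)$. Put
$B=\lceil\log_2(2|I|)\rceil$. Let $\cg$ be the set of matrices
$G\in[-1,1]^{I\times I}$ of the form $G(u,u')=\inner{p_u,q_{u'}}$, for vectors with
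$\|p_u\|^2,\|q_{u'}\|^2\le B$. It is closed under transposition, and under
multiplying rows and columns by numbers in $[-1,1]$. The next fact is standard
(compare \cite{HKS12}).

\begin{proposition}\label{prop:compare}
For all $A,A':I\to\R$, the matrices $\sign(A(u)-A'(u'))$ and $\one[A(u)>A'(u')]$
belong to $\cg$.
\end{proposition}

\begin{proof}
Replace the at most $2|I|$ values by $B$-bit integers in the same order. Write
two such integers as $a,b\in\{\pm1\}^B$, most significant bit first. Then
\[
\sign(a-b)=\sum_{j=1}^B\one[a_{<j}=b_{<j}]\,\frac{a_j-b_j}2,\qquad
\one[a>b]=\sum_{j=1}^B\one[a_{<j}=b_{<j}]\,\frac{1+a_j}2\cdot\frac{1-b_j}2 .
\]
The indicator is an inner product of standard basis vectors, and
$(a_j-b_j)/2=\inner{(a_j,1),(1,-b_j)}/2$. Taking tensor products, each summand is
an inner product of two vectors of norm at most $1$, one depending on $a$ and one
on $b$. Concatenate these vectors over $j$.
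\end{proof}

Fix $r\in\{1,2,3\}$, and let $s<s'$ be the other two indices. For triples $x,x'$
with $x_r=x'_r$, put
\[
[x,x']_r=(x_s,x'_{s'})\in I,\qquad G_r(x,x')=G\big([x,x']_r,[x',x]_r\big).
\]
We call $G_r$, for $G\in\cg$, an {\em $r$-kernel}. Transposing $G$ exchanges the
two arguments of $G_r$. With $A(v,v')=w(v)-w(v')$ we have
\[
z(x)-z(x')=A([x,x']_r)-A([x',x]_r).
\]
Each of the four unshared vertices of $x,x'$ is a fixed coordinate of the row
index or of the column index. Hence, by Proposition~\ref{prop:compare}, for either
index $s\ne r$ and all $a,a':X_s\to[-1,1]$ and $\tau:X_s\to\R$, the functions
\begin{equation}\label{eq:kernels}
a(x_s)\,\sign\big(z(x)-z(x')\big)\qquad\text{and}\qquad
a(x_s)\,a'(x'_s)\,\one\big[z(x)-z(x')+\tau(x'_s)>0\big]
\end{equation}
are $r$-kernels.

{\bf The family.} Let $\cf(U)=\cf_0\cup\dots\cup\cf_4$ be the following set of
functions on the triples of $U$. Members of $\cf_0$ vanish on light triples, and
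all the others vanish on heavy triples.
\begin{itemize}
\item $\cf_0$ consists of the functions $\varphi(x)=G(p,v)$ with $G\in\cg$. Here
$p\in P$ is the pair that deleted $x$, and $v$ is the third vertex of $x$.
\item For $r=1,2,3$, the set $\cf_r$ consists of the functions
$\varphi(x)=\E_{x'\in\Lambda_{x_r}}G_r(x,x')$ with $G\in\cg$.
\item $\cf_4$ consists of the $\varphi$ for which some $G\in\cg$ satisfies
\begin{equation}\label{eq:psd}
\Big(\sum_{x}\xi_x\varphi(x)\Big)^2\le\sum_{x,x'}\xi_x\xi_{x'}G_3(x,x')
\end{equation}
for every $v\in X_3$ and every real vector $\xi$ indexed by the distinct triples
of $\Lambda_v$.
\end{itemize}
Each $\cf_j$ contains $0$, is closed under negation, and consists of
$[-1,1]$-valued functions. For $\cf_4$ the last claim follows by taking $\xi$ to
be a basis vector.

We need two kinds of members besides those coming from \eqref{eq:kernels}. First,
by Proposition~\ref{prop:compare}, the restriction of any $h\in\ct$ to the heavy
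triples is in $\cf_0$. Second, if $a$ maps the vertices to $[-1,1]$, then the
restriction of the {\em product function} $a(x_1)a(x_2)a(x_3)$ to the light
triples is in $\cf_4$. Indeed, \eqref{eq:psd} holds for the rank one matrix $G$
with $G_3(x,x')=a(x_1)a(x'_2)\cdot a(x'_1)a(x_2)$.

Finally, each $\cf_j$ is a linear image of a bounded set defined by polynomially
many linear and semidefinite constraints. The variables are the Gram matrix of the
vectors $p_u,q_u$ and, for $\cf_4$, the values of $\varphi$; condition
\eqref{eq:psd} is semidefinite by Schur complements. A point that is feasible with
constant slack is given by identity diagonal blocks, $G=\frac12\mathrm{Id}$ and
$\varphi=0$. So we can find, deterministically and in polynomial time, a member of
$\cf(U)$ that maximizes a given linear function up to any fixed additive accuracy.

\subsection{Some test function correlates with the labels}

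\begin{lemma}\label{lem:corr}
Let $S$ be a labeled sample with instances $U$. If $\E_S[y\,h(x)]\ge\frac12-\frac c2$
for some $h\in\ct$, then $\E_S[y\,\varphi(x)]\ge\frac c8$ for some
$\varphi\in\cf(U)$.
\end{lemma}

\begin{proof}
If the heavy examples contribute at least $c/2$ to $\E_S[yh]$, a member of $\cf_0$
will do. Otherwise the light examples contribute at least $1/2-c$, and in
particular they form at least a quarter of $S$. From now on $(x,y)$ is a uniform
light example, so that $\E[yh]\ge1/2-c$. It suffices to derive a contradiction from
\begin{equation}\label{eq:fail}
|\E[y\,\varphi(x)]|\le c/2\qquad\text{for all }\varphi\in\cf_1\cup\dots\cup\cf_4 .
\end{equation}

Write $h=\sign(z)$. For a vertex $v$ with $\Lambda_v\ne\emptyset$ and a number $t$,
let $L_v(t)$ and $E_v(t)$ be the fractions of $\Lambda_v$ on which $z<t$ and $z=t$
respectively. Put $\theta(v)=2L_v(0)-1$. (Vertices in no light triple play no
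role.) Let $\xi_1,\xi_2,\xi_3$ be uniform on $[0,1]$, independent of each other and
of $(x,y)$, and define the shifted ranks
\[
F_r=2L_{x_r}(z(x))+2\xi_r E_{x_r}(z(x))-1-\theta(x_r).
\]
We ignore events of probability zero. Given $x_r=v$, the variable $F_r$ is uniform
on $[-1-\theta(v),\,1-\theta(v)]$, and $\sign(F_r)=h(x)$. Also,
\[
\E[F_r\mid x,y]=\E_{x'\in\Lambda_{x_r}}\sign\big(z(x)-z(x')\big)-\theta(x_r).
\]
For $s\ne r$ and $a:X_s\to[0,1]$, multiplying the right side by $a(x_s)$ gives a
member of $\cf_r$ minus a product function, by \eqref{eq:kernels}. So
\eqref{eq:fail} implies
\begin{equation}\label{eq:rank}
|\E[y\,a(x_s)F_r]|\le c .
\end{equation}

{\em Step 1: each rank nearly determines the label.} Let $Y_r=\sign(h-F_r)$. Thus
$Y_r=h$ if $|F_r|<1$, and $Y_r=-h$ if $|F_r|>1$. The map $F\mapsto\sign(F)-F$ sends
$(-1-\theta,0)$ onto $(-1,\theta)$ and $(0,1-\theta)$ onto $(\theta,1)$, preserving
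length. Therefore $|h-F_r|$ is uniform on $[0,1]$, and its integral over an event of
probability $p$ is at least $p^2/2$. By \eqref{eq:rank} with $a=1$,
\[
\Pr(y\ne Y_r)^2\le2\,\E\big[|h-F_r|\,\one[y\ne Y_r]\big]
=\E|h-F_r|-\E[y(h-F_r)]\le2c=\beta^4 .
\]
That is, $\Pr(y\ne Y_r)\le\beta^2$ for $r=1,2,3$.

{\em Step 2: $\theta$ is rarely close to zero.} Fix $s\ne r$. Let $Z$ be the event
$|\theta(x_s)|\le\beta$, and let $p=\Pr(Z)$. Since
$\Pr(|F_s|>1\mid x_s)=|\theta(x_s)|/2$, Step 1 gives
\[
\Pr(Z,\ y\ne h)\le\beta^2+\beta p/2 .
\]
As $|F_r|\le2$, we have $yF_r\ge|F_r|-4\cdot\one[y\ne h]$. As $\Pr(|F_r|\le t)\le t$
for all $t\ge0$, we have $\E[|F_r|\one_Z]\ge p^2/2$. Now \eqref{eq:rank} yields
$c\ge p^2/2-4\beta^2-2\beta p$. Hence $p^2-4\beta p\le9\beta^2$, and so
\begin{equation}\label{eq:step2}
\Pr\big(|\theta(x_s)|\le\beta\big)\le6\beta\qquad(s=1,2,3).
\end{equation}

{\em Step 3: two vertices of a triple rarely both lean against $h$.} If
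$\theta(v)>0$, let $\tau(v)$ be the largest value $t$ taken by $z$ on $\Lambda_v$
with $L_v(t)<\theta(v)/2$. Otherwise let $\tau(v)=0$. The inequality $F_s<-1$ says
that $L_{x_s}(z(x))+\xi_sE_{x_s}(z(x))<\theta(x_s)/2$. Therefore
\begin{align}
F_s<-1\ &\Longrightarrow\ \theta(x_s)>0\text{ and }z(x)\le\tau(x_s),\label{eq:q1}\\
\theta(x_s)>0\text{ and }z(x)<\tau(x_s)\ &\Longrightarrow\ F_s<-1.\label{eq:q2}
\end{align}

Fix $r\ne s$. Draw a second example $(x',y')$ uniformly among the light examples
containing $x_r$, with its own $\xi'_1,\xi'_2,\xi'_3$, and mark its variables with
primes. The two examples are independent and identically distributed given $x_r$.
Consider
\[
K(x,x')=\one[\theta(x_s)>0]\ \one[\theta(x'_s)>0]\
\one\big[z(x)-z(x')+\tau(x'_s)>0\big].
\]
By \eqref{eq:kernels}, both $K(x,x')$ and $K(x',x)$ are $r$-kernels. Since
$\E[y'K(x,x')]=\E[yK(x',x)]$, assumption \eqref{eq:fail} gives
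$\E[(y+y')K(x,x')]\le c$.

Let $N$ be the event that $y\ne Y_s$, or $y'\ne Y'_s$, or $y'\ne Y'_r$. By Step 1,
$\Pr(N)\le3\beta^2$. Let $A$ be the event that $z(x)>0$, $\theta(x_s)>0$ and
$F'_r<-1$. We claim that
\begin{equation}\label{eq:pointwise}
(y+y')K(x,x')\ \ge\ 2\cdot\one_A-4\cdot\one_N .
\end{equation}
On $N$ the right side is at most $-2$, so there is nothing to prove. Outside $N$
the claim follows from two observations.
\begin{itemize}
\item {\em If $K=1$ and $y=-1$, then $y'=1$.} Indeed, $\theta(x_s)>0$ gives
$F_s<1$. As $Y_s=-1$, we get $F_s<0$, that is, $z(x)<0$. Then $K=1$ forces
$z(x')<\tau(x'_s)$. By \eqref{eq:q2}, $F'_s<-1$, and so $y'=Y'_s=1$.
\item {\em On $A$ we have $y=y'=K=1$.} Indeed, $0<F_s<1$, so $y=Y_s=1$. From
$F'_r<-1$ we get $z(x')<0$ and $y'=Y'_r=1$. So $Y'_s=1$ while $F'_s<0$, which means
that $F'_s<-1$. By \eqref{eq:q1}, $\theta(x'_s)>0$ and $z(x')\le\tau(x'_s)$. Hence
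$K=1$.
\end{itemize}
Taking expectations in \eqref{eq:pointwise}, we obtain
$\Pr(A)\le c/2+6\beta^2\le7\beta^2$. On the other hand,
$\Pr(F'_r<-1\mid x)=\max\{\theta(x_r),0\}/2$. It follows that
\begin{equation}\label{eq:step3}
\Pr\big(h(x)=1,\ \theta(x_s)>\beta,\ \theta(x_r)>\beta\big)\le14\beta .
\end{equation}
Replacing $(z,y)$ by $(-z,-y)$ preserves our assumptions and negates $\theta$. So
the same bound holds for the event that $h(x)=-1$ and
$\theta(x_s),\theta(x_r)<-\beta$.

{\em Step 4: $h$ is close to a majority.} Let $a(v)=-1$ if $\theta(v)>0$, and
$a(v)=1$ otherwise. The majority of the three signs of a triple is
\[
M(x)=\tfrac12\big(a(x_1)+a(x_2)+a(x_3)-a(x_1)a(x_2)a(x_3)\big).
\]
If $M(x)\ne h(x)$, then either $|\theta(x_s)|\le\beta$ for some $s$, or one of the
six events bounded in Step 3 occurs (three pairs $\{r,s\}$ and two signs). By
\eqref{eq:step2} and \eqref{eq:step3}, $\Pr(M\ne h)\le18\beta+84\beta=0.102$. Thus
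\[
\E[yM]\ge\tfrac12-c-0.204>\tfrac14 .
\]
But each of the four terms of $M$ is a product function, so \eqref{eq:fail} gives
$\E[yM]\le c$. This is the desired contradiction.
\end{proof}

\section{Discussion}

Under standard average case assumptions, we located the sample size at which
halfspaces over $3$-sparse vectors become efficiently learnable, for all ratios
from slightly below $2$ up to $4$. The algorithm sees the weights only through
comparisons between examples that share a coordinate. This is why neither a margin
nor a bound on the weights is needed.

{\bf Open questions.} The main question is whether $\alpha_0$ can be lowered to $1$,
as conjectured in \cite{DLS13}. Polynomials of higher degree in the rank approximate
a halfspace arbitrarily well, but they involve three or more examples at a vertex,
and our generalization bound does not cover them. At the other end, we do not know
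whether some constant ratio above $4$ can be reached efficiently with a nearly
linear sample. It would also be interesting to prove Theorem~\ref{thm:lower} for
$k=3$ from the $\mu$-R3SAT assumption.

\appendix

\section{Proofs of Proposition \ref{prop:weak} and Lemma \ref{lem:boost}}
\label{sec:appendix}

\subsection{The Rademacher complexity of the test functions}

Below, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

\begin{lemma}\label{lem:rad}
For every $\rho>0$ and every constant $C$ that is large enough in terms of $\rho$,
the following holds with $m=\lceil CQ\ln^4Q\rceil$. If $|U|=2m$ and $x^1,\dots,x^m$
is a sub-multiset of $U$, then
\[
\E_\sigma\sup_{\varphi\in\cf(U)}\frac1m\sum_{t=1}^m\sigma_t\varphi(x^t)\le\rho .
\]
\end{lemma}

We use the bound on matrix Rademacher series \cite[Theorem 4.1.1]{Tropp15}: if
$A_1,\dots,A_m$ are real $d\times d$ matrices, and both $\|\sum_tA_tA_t^T\|$ and
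$\|\sum_tA_t^TA_t\|$ are at most $V$, then
\begin{equation}\label{eq:tropp}
\E\Big\|\sum_t\sigma_tA_t\Big\|\le\sqrt{2V\ln(2d)} .
\end{equation}

Give each $u\in I$ a weight $\omega(u)$. It is $n_r/Q$ on the part
$X_s\times X_{s'}$, where $\{r,s,s'\}=\{1,2,3\}$, and it is $1$ on the vertices and
on $P$. Each of the three product parts has total weight $Q$. So by \eqref{eq:P},
\[
W:=\sum_{u\in I}\omega(u)\le6Q+|P|=O(Q\log m).
\]
Call an $I\times I$ matrix {\em spread} if the absolute values of its entries sum to
at most $1$ in total, and to at most $\omega(u)$ in row $u$ and in column $u$, for
every $u$. Put $\kappa=5B\sqrt{W\ln(2|I|)/m}$.

\begin{proposition}\label{prop:spread}
If $M_1,\dots,M_m$ are spread, then
$\E\sup_{G\in\cg}\sum_t\sigma_t\inner{M_t,G}\le\kappa m$.
\end{proposition}

\begin{proof}
Let $R_t(u)$ and $C_t(u)$ be the absolute sums of row $u$ and of column $u$ of $M_t$.
Let $D$ be the diagonal matrix with entries
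\[
D_u=\frac{\omega(u)}W+\frac1m\sum_t\big(R_t(u)+C_t(u)\big).
\]
Its trace is at most $3$. Put $A_t=D^{-1/2}M_tD^{-1/2}$ and $A=\sum_t\sigma_tA_t$.
For $G\in\cg$,
\[
\sum_t\sigma_t\inner{M_t,G}
=\sum_{u,u'}A(u,u')\inner{\sqrt{D_u}\,p_u,\sqrt{D_{u'}}\,q_{u'}}\le3B\|A\| .
\]
The positive semidefinite matrix $\sum_tA_tA_t^T$ is similar to
$\sum_tD^{-1}M_tD^{-1}M_t^T$. In the latter, row $u$ has absolute sum at most
\[
\frac1{D_u}\sum_t\sum_{u'}|M_t(u,u')|\,\frac{C_t(u')}{D_{u'}}
\le\frac W{D_u}\sum_tR_t(u)\le mW,
\]
because $C_t(u')\le\omega(u')\le WD_{u'}$. Hence $\|\sum_tA_tA_t^T\|\le mW$, and in
the same way $\|\sum_tA_t^TA_t\|\le mW$. Apply \eqref{eq:tropp}, and note that
$3\sqrt2<5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
Each $\cf_j$ contains $0$, so the supremum over $\cf(U)$ is at most the sum of the
five suprema. Let $\mathbf E(u,u')$ denote the matrix with a single entry $1$, in
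position $(u,u')$.

{\em Case 1, the family $\cf_0$:} For heavy $x$ we have
$\varphi(x)=\inner{\mathbf E(p,v),G}$, and $\mathbf E(p,v)$ is spread. For light $x$
use the zero matrix. By Proposition~\ref{prop:spread}, the contribution is at most
$\kappa$.

{\em Case 2, the families $\cf_1,\cf_2,\cf_3$:} For $\varphi\in\cf_r$ and light $x$
we have $\varphi(x)=\inner{M^{r,x},G}$, where
\[
M^{r,x}=\E_{x'\in\Lambda_{x_r}}\mathbf E\big([x,x']_r,[x',x]_r\big).
\]
Given $x$, a row or a column fixes one unshared vertex of $x'$. By
\eqref{eq:spread}, its sum is at most $n_r/Q$. So $M^{r,x}$ is spread, and each
family contributes at most $\kappa$.

{\em Case 3, the family $\cf_4$:} Let $v$ range over the vertices of $X_3$ with
$\Lambda_v\ne\emptyset$, and let $J_v=\{t: x^t\in\Lambda_v\}$. Apply Cauchy--Schwarz,
and then \eqref{eq:psd} with $\xi_x=\sum_{t:x^t=x}\sigma_t$. This gives
\[
\Big(\sum_t\sigma_t\varphi(x^t)\Big)^2
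\le2m\sum_v\frac1{|\Lambda_v|}\Big(\sum_{t\in J_v}\sigma_t\varphi(x^t)\Big)^2
\le2m\big(n_3+\Xi(G)\big),
\]
where $n_3$ bounds the terms with $t=t'$, and
\[
\Xi(G)=\sum_v\frac1{|\Lambda_v|}\sum_{t\ne t'\in J_v}\sigma_t\sigma_{t'}G_3(x^t,x^{t'}).
\]
For $J\subset[m]$, let $\Xi_J(G)$ be the part of this sum with $t\in J$ and
$t'\notin J$. For a uniformly random $J$ we have $\Xi=4\,\E_J\Xi_J$, and so
$\E_\sigma\sup_G\Xi\le4\,\E_J\E_\sigma\sup_G\Xi_J$. Fix $J$ and the signs outside
$J$. Then $\Xi_J(G)=\sum_{t\in J}\sigma_t\inner{M_t,G}$, where
\[
M_t=\frac1{|\Lambda_v|}\sum_{t'\in J_v\setminus J}\sigma_{t'}\,
\mathbf E\big([x^t,x^{t'}]_3,[x^{t'},x^t]_3\big)\qquad(t\in J\cap J_v),
\]
and $M_t=0$ for all other $t$. The entries of $M_t$ are bounded in absolute value by
those of $M^{3,x^t}$, so $M_t$ is spread. Hence $\E\sup_G\Xi\le4\kappa m$. By
Jensen's inequality, $\cf_4$ contributes at most $\sqrt{2Q/m+8\kappa}$.

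The total is at most $4\kappa+\sqrt{2Q/m+8\kappa}$. Since
$\kappa^2=O(Q\log^3(Q)\log(m)/m)=O(\log(C)/C)$, it is at most $\rho$ for large $C$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:weak}}

Let $m$ be given by Lemma~\ref{lem:rad} with $\rho=c/200$ and a large $C$. Draw
examples $(x^t,y^t)$ for $1\le t<2m$, and a uniform $\zeta\in[-1,1]$. They define a
classifier $g$ as follows. On input $x$, let $U$ be the multiset
$\{x^1,\dots,x^{2m-1},x\}$. Compute a function $\hat\varphi\in\cf(U)$ that maximizes
\[
T(\varphi)=\frac1m\sum_{t\le m}y^t\varphi(x^t)
\]
up to an additive $\rho$. Do this by a deterministic procedure that sees only the
multiset $U$ and the first $m$ labeled examples. Return $1$ if
$\hat\varphi(x)>\zeta$, and $-1$ otherwise. The mean of $g(x)$ over $\zeta$ is
$\hat\varphi(x)$. (Taking $\zeta$ from a fine grid changes this by at most $\rho$.)

To analyze $g$, let the input be a fresh example $(x^{2m},y^{2m})$. Put
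\[
T'(\varphi)=\frac1m\sum_{t>m}y^t\varphi(x^t),\qquad
\Delta=\sup_{\varphi\in\cf(U)}|T(\varphi)-T'(\varphi)| .
\]
Permuting the last $m$ examples does not change $\hat\varphi$. Therefore
$\E[y^{2m}\hat\varphi(x^{2m})]=\E\,T'(\hat\varphi)$. Exchanging examples $t$ and
$m+t$ changes neither $U$ nor the joint distribution. Making these exchanges at
random, and using that $\cf(U)$ is closed under negation, we bound $\E\Delta$ by the
sum of the Rademacher averages of $\cf(U)$ on the two halves. The labels are absorbed
into the random signs, so Lemma~\ref{lem:rad} gives $\E\Delta\le2\rho$. Moreover,
\[
T'(\hat\varphi)\ \ge\ \sup_\varphi T(\varphi)-\rho-\Delta\ \ge\
\sup_\varphi\frac{T(\varphi)+T'(\varphi)}2-\rho-\frac32\Delta .
\]

Suppose that $\Err_\cd(\ct)\le1/4+\gamma$, so that $\E_\cd[yh]\ge1/2-2\gamma$ for some
$h\in\ct$. For large $C$, Hoeffding's inequality shows that with probability at least
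$1/2$ the correlation of $h$ with the $2m$ labels is at least $1/2-c/2$. In that case
the last supremum is at least $c/8$, by Lemma~\ref{lem:corr}. It is always
nonnegative. Hence the expectation of $\E_\cd[yg]$ is at least $c/16-5\rho\ge c/32$.

Since $\E_\cd[yg]\le1$, it is at least $c/64$ with probability at least $c/64$. Repeat
the construction $O(\log(2/\delta))$ times. Estimate all the correlations to within
$c/256$ on $O(\log(2/\delta))$ new examples, and return the classifier with the best
estimate. With probability at least $1-\delta$, its correlation is at least
$c/128\ge6\gamma$. \qed

\subsection{Proof of Lemma \ref{lem:boost}}

Note that $1/\gamma$ is an integer. Put
\[
R=\left\lceil\frac{\ln(2/\epsilon)}{8\gamma^2}\right\rceil,\qquad
N=\frac{4R^2}\gamma,\qquad \epsilon_0=\frac\epsilon{6N},\qquad \delta=\frac1{100N}.
\]
Let $m_1$ be a large constant multiple of $Q\log^4(Q)\log(2/\delta)$, and let
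$M=\lceil m_1/\epsilon_0\rceil$.

{\bf The algorithm.} Each triple is either {\em frozen}, with a final label, or
{\em active}, with a score in $\gamma\Z$. Initially all triples are active and have
score $0$. There are $R$ rounds. A {\em node} of a round is the set of active triples
that have a given score at its start. A round changes scores by at most $2$, so there
are at most $N$ nodes in all. For a node $A$, let
$p_\pm=\Pr_\cd(x\in A,\ y=\pm1)$. When both are positive, let $\cd_A$ be the
distribution that draws a uniform label, and then draws $x$ from $\cd$ conditioned on
$A$ and on that label.

In each round, draw $M$ fresh examples and treat each node $A$ as follows. Let $k_\pm$
count the examples in $A$ with label $\pm1$. To {\em freeze} $A$ is to give all its
triples the label with the larger count.
\begin{enumerate}
\item If $\min\{k_+,k_-\}<m_1$, freeze $A$.
\item Otherwise, use half of the first $m_1$ examples of each label to simulate
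independent draws from $\cd_A$, and run the weak learner on them to get $g$. Use the
other half to compute estimates $\hat a_\pm$ of
$a_\pm=\E_\cd[g(x)\mid x\in A,\ y=\pm1]$. If $\hat a_+-\hat a_-<10\gamma$, freeze $A$.
\item Otherwise, choose $b\in\gamma\Z\cap[-1,1]$ within $\gamma/2$ of
$(\hat a_++\hat a_-)/2$, and add $g(x)-b$ to the score of every $x\in A$.
\end{enumerate}
Triples that are active at the end get the label $1$ if their score is positive, and
$-1$ otherwise. The number of examples is
$RM=O(Q\log^4(Q)\log^4(2/\epsilon)/\epsilon)$, and the running time is polynomial.

{\bf Analysis.} At each node, given the earlier rounds, each of the following at most
five conditions fails with probability at most $\delta$.
\begin{itemize}
\item $|k_\pm/M-p_\pm|\le\gamma p_\pm/3+\epsilon_0$. By Bernstein's inequality, the
failure probability is at most $2\exp(-\gamma\epsilon_0M/7)$.
\item If step 2 is reached, then $|\hat a_\pm-a_\pm|\le\gamma/2$.
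\item If step 2 is reached and $\Err_{\cd_A}(\ct)\le1/4+\gamma$, then
$a_+-a_-\ge12\gamma$.
\end{itemize}
With probability at least $9/10$ they hold at all nodes, and we assume so.

Consider a frozen node $A$. Let $p=\min\{p_+,p_-\}$, and let $p'$ be the probability
that $x\in A$ and $y$ differs from the assigned label. The label that was not assigned
has the smaller count, so
\[
(1-\gamma/3)p'-\epsilon_0\le\min\{k_+,k_-\}/M\le(1+\gamma/3)p+\epsilon_0 .
\]
If $A$ was frozen in step 1, the middle term is below $\epsilon_0$, and so
$p'\le3\epsilon_0$. If it was frozen in step 2, then $p'\le(1+\gamma)p+3\epsilon_0$. In
this case also $a_+-a_-<11\gamma$, and hence $\Err_{\cd_A}(\ct)>1/4+\gamma$. For an
optimal $h^*\in\ct$ this gives
\[
\Pr_\cd\big(x\in A,\ h^*(x)\ne y\big)\ge2p\,\Err_{\cd_A}(h^*)\ge\frac{1+4\gamma}2\,p .
\]
In both cases $p'\le\alpha_0\Pr_\cd(x\in A,\ h^*(x)\ne y)+3\epsilon_0$. The frozen nodes
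are disjoint, so together they contribute at most $\alpha_0\Err_\cd(\ct)+\epsilon/2$ to
the error.

It remains to bound the error on the active triples. Let $s_t(x)$ be the score after $t$
rounds, and let
\[
\Phi_t=\E_\cd\left[\one[x\text{ is active after $t$ rounds}]\ e^{-4\gamma y s_t(x)}\right].
\]
At a node that reaches step 3 we have $a_+-b\ge4\gamma$ and $b-a_-\ge4\gamma$. So, given
the node and the label, $y(g(x)-b)$ has mean at least $4\gamma$ and lies in an interval
of length $2$. By Hoeffding's lemma, the conditional mean of $e^{-4\gamma y(g(x)-b)}$ is
at most $e^{-16\gamma^2+8\gamma^2}$. The score is constant on a node, and therefore
$\Phi_{t+1}\le e^{-8\gamma^2}\Phi_t$. As $\Phi_0=1$, we get $\Phi_R\le\epsilon/2$. A
misclassified active example has $ys_R(x)\le0$, so these examples contribute at most
$\Phi_R$. The total error is at most $\alpha_0\Err_\cd(\ct)+\epsilon$. \qed

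\end{document}
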